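\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ent}{\mathfrak{h}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\size}{\operatorname{size}}

\title{Optimal depth of exact ReLU realizations of affine refinement iterates via kink series and slope products}
\author{Claude}
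\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the least depth at which ReLU networks of sufficiently large fixed width
reproduce the iterates of an affine refinement operator
\[
(W\gamma)(t)=\sum_{j\in\Z}A_j\gamma(Mt-j)+B(t).
\]
Depth \(O(n)\) is known to suffice for \(W^n\gamma\), and to be necessary in particular examples.
We prove that for every \(M\ge2\), every finite matrix mask, and all compactly supported continuous
piecewise linear data, the optimal depth has order \(1\), \(\log n\), or \(n\).  The three cases
correspond to bounded, polynomial, and exponential growth of the number of breakpoints, and no other
growth occurs.

The proof encodes the jumps of the derivative by rational series on words.  When these series are
sparse, repeated squaring locates the relevant breakpoint and evaluates the iterate in
\(O(\log n)\) layers.  For scalar masks we describe all systems of sublinear depth explicitly.  In
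particular, if the symbol has a nonzero root that is not a root of unity, then linear depth is
necessary whenever \(W\gamma\ne\gamma\).

We also show that linear depth can fail once the masks have infinite support.  A cascade of \(n\)
one-pole masks, with \(n\) parameters and \(3\cdot2^n\) breakpoints in the unit interval, can require
\(\Omega(n^2/\log n)\) nonzero weights.  This is sharp up to the logarithm.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Background and motivation}

Refinement equations supply a large class of functions for which the benefit of depth in ReLU
networks can be established exactly.  Daubechies et al.\ \cite{source} showed that \(n\) steps of
scalar binary refinement, started from a compactly supported continuous piecewise linear (CPwL)
function, can be reproduced with fixed width and depth \(O(n)\).  Bolorkhuu and Gantumur extended
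this to vector-valued \(M\)-ary refinement \cite{loop}.  In \cite{affine} they obtained the same bound,
when \(M\ge3\), for the affine operator
\begin{equation}\label{eq:W}
W\gamma=V\gamma+B,
\qquad
(V\gamma)(t)=\sum_{j\in\Z}A_j\gamma(Mt-j),
\end{equation}
with finitely many nonzero matrices \(A_j\in\R^{p\times p}\).  They also allowed the forcing to vary
with the stage inside a fixed finite-dimensional span.  The binary case was completed in
\cite{binary}.  Stage-dependent masks on a common finite support were treated by Li and Wang
\cite{liwang} and, on general lattices, in \cite{lattice}.

Much less is known about how far the depth can be lowered.  Linear lower bounds appear in
\cite[Proposition~3.2]{liwang} and \cite[\S1]{lattice}.  Both apply breakpoint counting, in the manner
of Telgarsky \cite{telgarsky}, to an example made of \(2^n\) nonoverlapping tents.  They settle the
worst case, but do not determine the cost of a prescribed system.

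Two difficulties arise for a prescribed system.  First, the copies in \eqref{eq:W} overlap, so
breakpoints can cancel against each other and against those introduced by the forcing at other
stages.  Second, a function with few breakpoints need not be cheap: a generic CPwL function with \(n\)
breakpoints already requires depth of order \(n\) at fixed width.  We show that the cancellations follow
a rigid pattern, and that whenever they leave subexponentially many breakpoints, the depth can be
reduced from \(O(n)\) to \(O(\log n)\).

\subsection{Main results}

Let \(N_n\) be the number of breakpoints of \(W^n\gamma\), and let \(D_w(W^n\gamma)\) be the least depth
of an exact realization of width at most \(w\).

\begin{theorem}[Informal statement of the depth trichotomy]\label{thm:intro}
Let \(M\ge2\), and let \(\gamma\) and \(B\) be CPwL and supported in a compact window preserved by \(V\).
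For every sufficiently large fixed \(w\), exactly one of the following holds as \(n\to\infty\).
\begin{enumerate}
\item \(N_n\) is bounded, and \(D_w(W^n\gamma)=1\).
\item \(N_n\asymp n^\kappa\) for an integer \(\kappa\ge1\), and \(D_w(W^n\gamma)\asymp\log n\).
\item \(N_n=e^{\ent n+o(n)}\) for some \(\ent>0\), and \(D_w(W^n\gamma)\asymp n\).
\end{enumerate}
\end{theorem}

Thus the bound of \cite{affine} is, for each system, either optimal or exponentially far from
optimal.  The mask entries and the breakpoints of the data are arbitrary real numbers, and the
iteration need not converge.  The full statement, Theorem~\ref{thm:main}, includes fixed-span forcing
whose coefficients obey a linear recurrence.  Without that condition intermediate depths occur.

For \(p=1\) the alternative can be read off from the symbol \(A(z)=\sum_jA_jz^j\).  Apart from trivial
cases, the depth is sublinear precisely when \(A(z)=cz^jg(z^M)/g(z)\) for a polynomial \(g\) that divides
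the polynomials recording the derivative jumps of \(W\gamma-\gamma\)
(Theorem~\ref{thm:scalar}).  This form of the symbol is familiar from the characterization of refinable
splines by Lawton, Lee, and Shen \cite{lls}.

Our second result concerns the finite support of the masks, which is assumed in all the
constructions cited above.

\begin{theorem}[Informal statement of the superlinear bound]\label{thm:intro-recursive}
Apply \(n\) binary refinement steps with masks \((\alpha_r^j)_{j\ge0}\), \(0\le r<n\), to a suitable hat.
If the numbers \(\alpha_r\in(0,1)\) are algebraically independent, then an exact realization on
\([0,1]\) requires \(\Omega(n^2/\log n)\) nonzero weights, and \(O(n^2)\) weights suffice.  At fixed width
the depth is therefore \(\Omega(n^2/\log n)\).
\end{theorem}

Counting breakpoints or parameters gives only \(\Omega(n)\) here.  We measure instead the dimension
over \(\Q\) of the span of products of slopes.  This is the method of Shoup and Smolensky
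\cite{ss} from algebraic complexity.  The dimension over \(\Q\) of the span of the outputs of a ReLU
network was used by Krishnan and Mossel \cite{km} for binary inputs.

The proof of Theorem~\ref{thm:intro} also draws on established tools: rational series \cite{br},
regular languages of polynomial growth \cite{syzs}, the ReLU gates of \cite{affine,binary}, and the
median of three shifted networks from \cite{lsyz}.

\subsection{Structure of the paper}

Section~\ref{sec:preliminaries} collects conventions and the known upper bound.
Section~\ref{sec:kinks} encodes the breakpoints by words and finds their possible growth rates.
Section~\ref{sec:pattern} builds a logarithmic-depth network for one sparse family of breakpoints.
Section~\ref{sec:main} assembles the trichotomy and classifies the scalar systems.
Section~\ref{sec:slopes} proves the lower bounds that go beyond breakpoint counting, and
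Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries and notation}\label{sec:preliminaries}

Throughout, \(\N=\{0,1,\ldots\}\).  Constants, including those implicit in \(O(\cdot)\) and \(\asymp\),
may depend on the system and on the width, but not on the number of steps.

\subsection{Networks and kinks}

Networks are layered and have an affine output map.  The depth is the number of hidden layers, which
is at least one, and the width is the size of the largest hidden layer.  We write \(D_w(f)\) for the
least depth of a network of width at most \(w\) that equals \(f\) on \(\R\).  Our lower bounds allow
arbitrary real weights.

For a CPwL function \(f:\R\to\R^p\), set \(Jf(t):=f'(t+)-f'(t-)\).  A \emph{kink} is a point at which
\(Jf\ne0\), and \(N(f)\) is the number of kinks.  If \(f\) has compact support, then
\begin{equation}\label{eq:hinge}
f(t)=\sum_\tau Jf(\tau)\ReLU(t-\tau).
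\end{equation}
A hidden layer of width \(w\) cuts an interval on which its input is affine into at most \(w+1\)
intervals on which its output is affine.  This gives the usual counting bound
\begin{equation}\label{eq:counting}
N(f)+1\le(w+1)^{D_w(f)}.
\end{equation}

Minima, the median of three numbers, the identity on \(\R\), and
\(\clip(x):=\ReLU(x)-\ReLU(x-1)\) have realizations of fixed size.  So does the componentwise gate
\[
\Pi_a(\chi,Y):=\ReLU\bigl(Y-a(1-\chi)\mathbf 1\bigr)-\ReLU\bigl(-Y-a(1-\chi)\mathbf 1\bigr)
\]
of \cite[\S3.4]{affine}.  It satisfies \(\Pi_a(1,Y)=Y\) and \(\Pi_a(0,Y)=0\) when \(\|Y\|_\infty\le a\),
and \(\Pi_a(\chi,0)=0\) when \(0\le\chi\le1\).

\subsection{Recurrent forcing and the known upper bound}

Fix integers \(M\ge2\) and \(L\ge1\), and a finite mask such that \(V\) preserves the class of functions
supported in \([0,L]\).  Let the seed \(\gamma_0\) and finitely many templates \(B^{(i)}\) be CPwL and
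supported in this window.  We consider
\begin{equation}\label{eq:system}
\gamma_{n+1}=V\gamma_n+\sum_i\lambda_{n,i}B^{(i)},
\qquad n\ge0.
\end{equation}
The system is \emph{recurrent} if \(\lambda_n=(\lambda_{n,i})_i\) satisfies
\(\lambda_{n+1}=\mathsf H\lambda_n\) for a fixed matrix \(\mathsf H\).  One template with constant
coefficient \(1\) gives \(\gamma_n=W^n\gamma_0\).

\begin{theorem}[Linear upper bound, \cite{affine,binary}]\label{thm:imported}
The functions \(\gamma_n\) in \eqref{eq:system} have exact realizations of fixed width and depth
\(O(n)\), with weights and biases bounded by \(C(1+\max_{r<n}\|\lambda_r\|_\infty)\Lambda^n\).
\end{theorem}

This is \cite[Theorem~5.2]{affine} for \(M\ge3\) and \cite[Corollary~6.3]{binary} for \(M=2\).

Put \(N_n:=N(\gamma_n)\).  Differentiation gives
\begin{equation}\label{eq:jump-refinement}
J(Vf)(t)=M\sum_jA_j\,Jf(Mt-j).
\end{equation}
Each kink of \(\gamma_{n+1}\) is therefore a kink of a template or a point \((\tau+j)/M\), where \(\tau\)
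is a kink of \(\gamma_n\) and \(A_j\ne0\).  Hence \(N_{n+1}+1\le C(N_n+1)\), and
\begin{equation}\label{eq:backward}
N_n+1\ge C^{-k}(N_{n+k}+1),
\qquad n,k\ge0.
\end{equation}

\subsection{Rational series}

Let \(\Sigma^*\) be the set of words over a finite alphabet \(\Sigma\), and let \(|u|\) denote length.  For
matrices or maps indexed by letters, write \(X_u:=X_{u_1}\cdots X_{u_k}\) when \(u=u_1\cdots u_k\).  The
empty word gives the identity.  A function \(F:\Sigma^*\to\R\) is a \emph{rational series} if
\[
F(u)=\mathbf aX_u\mathbf b
\]
for a row \(\mathbf a\), a column \(\mathbf b\), and matrices \(X_\sigma\in\R^{d\times d}\).  Its
\emph{support} is \(\{u:F(u)\ne0\}\).

\begin{remark}\label{rem:rational}
The following facts are classical; see \cite{br}.
\begin{enumerate}
\item Linear combinations and pointwise products of rational series are rational, by direct sums and
Kronecker products.  The indicator of a regular language is rational.
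\item Identify words over \(\Sigma\times\Sigma\) with pairs of words of equal length.  If \(G(u,u')\) is
rational, then so is \(u\mapsto\sum_{|u'|=|u|}G(u,u')\), with matrices
\(\sum_{\sigma'}X_{(\sigma,\sigma')}\).
\item In a representation of \(F\ne0\) of minimal dimension, the rows \(\mathbf aX_v\) span the whole row
space and the columns \(X_v\mathbf b\) span the whole column space.
\end{enumerate}
\end{remark}

\section{The kink series and their growth}\label{sec:kinks}

In this section the system \eqref{eq:system} is recurrent.  We give each kink a unique address, so that
all cancellations take place inside the value of a single rational series.  The growth of \(N_n\) then
becomes a question about supports.

\subsection{Addresses of kinks}

Let \(\mathcal D:=\{0,\ldots,M-1\}\).  On \([0,1)\) define the digit \(Q(x):=\lfloor Mx\rfloor\) and the
residual \(R(x):=Mx-Q(x)\).  The inverse branches of \(R\) are \(\psi_q(x):=(x+q)/M\), \(q\in\mathcal D\).
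Let \(\Xi_0\) consist of the fractional parts of the kinks of the seed and the templates, and set
\[
\Xi:=\{R^i\xi:\ \xi\in\Xi_0,\ i\ge0,\ R^k\xi\in\Xi_0\text{ for some }k\ge i\},
\qquad
\Xi':=R^{-1}(\Xi)\setminus\Xi.
\]

\begin{lemma}[First entrance]\label{lem:entrance}
The sets \(\Xi\supset\Xi_0\) and \(\Xi'\) are finite, and an orbit of \(R\) that leaves \(\Xi\) never
returns.  The map \((\eta,u)\mapsto\psi_u(\eta)\) is a bijection from \(\Xi'\times\mathcal D^*\) onto the
set of points outside \(\Xi\) whose orbit meets \(\Xi\).  The orbit of \(\psi_u(\eta)\) first meets \(\Xi\)
at time \(|u|+1\).
\end{lemma}

\begin{proof}
An orbit that visits \(\Xi_0\) infinitely often repeats a point and is finite.  Any other orbit has a last
visit.  Thus each \(\xi\in\Xi_0\) contributes finitely many points to \(\Xi\).  If \(x\) and \(R^kx\) lie in
\(\Xi\), then every intermediate point is both preceded and followed by a point of \(\Xi_0\), so it lies in
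\(\Xi\).

The orbit of \(\psi_u(\eta)\) is at \(\eta\notin\Xi\) at time \(|u|\) and in \(\Xi\) at time \(|u|+1\).  By
the preceding paragraph it cannot have met \(\Xi\) earlier.  Conversely, if the orbit of \(x\) first meets
\(\Xi\) at time \(k+1\), then \(x=\psi_u(\eta)\) holds exactly for \(\eta=R^kx\) and the word \(u\) formed by
the first \(k\) digits of \(x\).
\end{proof}

Kinks created at different stages have addresses of different lengths.  We equalize the lengths with a
padding letter \(\#\).  Set \(\Sigma:=\mathcal D\cup\{\#\}\) and
\(\cL_0:=\{u\#^j:u\in\mathcal D^*,\ j\ge0\}\).  Whenever a base point \(\eta\in\Xi'\) is in use, put
\[
\psi_\#(x):=\eta+(x-\eta)/M.
\]
All the maps \(\psi_\sigma\) then have slope \(1/M\), and \(\psi_{u\#^j}(\eta)=\psi_u(\eta)\).

\begin{proposition}[Kink series]\label{prop:series}
For each \(n\), the points
\[
\ell+\psi_u(\eta),
\qquad
0\le\ell\le L,\quad\eta\in\Xi',\quad u\in\cL_0,\quad|u|=n,
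\]
are distinct, lie outside \(\Xi+\Z\), and include every kink of \(\gamma_n\) outside \(\Xi+\Z\).  For each
\(\ell\), \(\eta\), and \(\mu\in\{1,\ldots,p\}\), the function
\[
F(u):=\bigl[J\gamma_{|u|}(\ell+\psi_u(\eta))\bigr]_\mu\quad(u\in\cL_0),
\qquad
F(u):=0\quad(u\notin\cL_0),
\]
is a rational series.
\end{proposition}

\begin{proof}
For \(x\in[0,1)\), let \(\mathbf J_n(x):=(J\gamma_n(x+\ell))_{\ell=0}^L\), and define \(\mathbf J^{(i)}(x)\)
likewise from \(B^{(i)}\).  Let \(T_q\) have the blocks \((T_q)_{\ell\ell'}:=MA_{q+M\ell-\ell'}\) for
\(0\le\ell,\ell'\le L\).  By \eqref{eq:jump-refinement} and the support condition,
\begin{equation}\label{eq:kink-cascade}
\mathbf J_{n+1}(x)=T_{Q(x)}\mathbf J_n(Rx)+\sum_i\lambda_{n,i}\mathbf J^{(i)}(x).
\end{equation}
Since \(\mathbf J_0\) and the \(\mathbf J^{(i)}\) vanish off \(\Xi\), induction gives \(\mathbf J_n(x)=0\)
whenever the orbit of \(x\) avoids \(\Xi\).  For \(u\in\mathcal D^*\), Lemma~\ref{lem:entrance} similarly gives
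\[
\mathbf J_n(\psi_u(\eta))=
\begin{cases}
T_u\mathbf J_{n-|u|}(\eta),&|u|\le n,\\
0,&|u|>n.
\end{cases}
\]
Together with the bijection in that lemma, this proves the first assertion.

If \(x\in\Xi\cup\Xi'\), then either \(Rx\in\Xi\) or the orbit of \(Rx\) avoids \(\Xi\).  By
\eqref{eq:kink-cascade}, the finite vector \(y_n:=((\mathbf J_n(x))_{x\in\Xi\cup\Xi'},\lambda_n)\) therefore
satisfies \(y_{n+1}=\mathsf Sy_n\) for a fixed matrix \(\mathsf S\).  Thus
\(\mathbf J_j(\eta)=\mathsf P\mathsf S^jy_0\) for a coordinate projection \(\mathsf P\).  Set
\[
X_q:=\begin{pmatrix}T_q&T_q\mathsf P\\0&0\end{pmatrix}\quad(q\in\mathcal D),
\qquad
X_\#:=\begin{pmatrix}0&0\\0&\mathsf S\end{pmatrix},
\qquad
\mathbf b:=\begin{pmatrix}0\\y_0\end{pmatrix}.
\]
Then \((I\ \ \mathsf P)X_v\mathbf b\) equals \(T_u\mathsf P\mathsf S^jy_0\) for \(v=u\#^j\in\cL_0\), and
vanishes for \(v\notin\cL_0\).  Its \((\ell,\mu)\) entry is \(F(v)\).
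\end{proof}

We call the nonzero series among these the \emph{kink series} of the system.  There are finitely many.  If
\(N_F(n)\) counts the words of length \(n\) in the support of \(F\), then
\begin{equation}\label{eq:count-series}
N_F(n)\le N_n\le C+\sum_{F'}N_{F'}(n)
\end{equation}
for every kink series \(F\), the sum being over all kink series.

\subsection{Series of zero entropy}

Fix a minimal representation of a nonzero rational series \(F\), of dimension \(d\), and put
\[
Z_F(n):=\max\bigl\{1,\ \operatorname{card}\{u\in\Sigma^n:X_u\ne0\}\bigr\}.
\]
This sequence is submultiplicative.  By Fekete's lemma, the \emph{entropy}
\(\ent_F:=\lim n^{-1}\log Z_F(n)\) exists, and \(Z_F(n)\ge e^{\ent_Fn}\) for all \(n\).  By
Remark~\ref{rem:rational}(iii), there is a finite set of pairs \((v,v')\) such that \(X_u\ne0\) implies
\(F(vuv')\ne0\) for one of them.  Hence there are \(c>0\) and \(k_0\) such that, if \(\ent_F>0\),
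\begin{equation}\label{eq:entropy-lower}
\max_{0\le k\le k_0}N_F(n+k)\ge c\,e^{\ent_Fn},
\qquad n\ge1.
\end{equation}

The next lemma handles \(\ent_F=0\).  It combines the gluing property of irreducible matrix families, as
used by Feng \cite{feng}, with the argument of Morse and Hedlund \cite{mh}.

\begin{lemma}[Zero entropy forces sparsity]\label{lem:sparse}
If \(\ent_F=0\), then the support of \(F\) lies in a regular language with \(O(n^{d-1})\) words of length
\(n\).
\end{lemma}

\begin{proof}
Choose a basis in which all \(X_\sigma\) are block upper triangular and each family of diagonal blocks
has no nontrivial common invariant subspace.  Let \((Y_\sigma)\) be one such family, let
\(\cL:=\{u:Y_u\ne0\}\), and let \(\mu(n)\) count the words of length \(n\) in \(\cL\).  Every factor of a word
in \(\cL\) belongs to \(\cL\).

If \(u,u'\in\cL\), then \(usu'\in\cL\) for some word \(s\) with \(|s|<d\).  Indeed, the span of the ranges of
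\(Y_sY_{u'}\), \(|s|\le k\), is nonzero and increases strictly with \(k\) until it is invariant.  It is thus
the whole space for \(k=d-1\), and \(Y_u\) cannot annihilate it.

Join any \(k\) words of length \(n\) in this way.  They can be recovered from the resulting word and the
lengths of the inserted words, so
\[
\mu(n)^k\le d^k\sum_{l\le k(n+d)}\mu(l).
\]
Since \(\mu(l)\le Z_F(l)=e^{o(l)}\), taking \(k\)-th roots and letting \(k\to\infty\) gives \(\mu(n)\le d\).

Suppose that \(\cL\) contains a nonempty word.  By gluing, every word of \(\cL\) then extends within \(\cL\)
by one letter on the right.  So \(\mu\) is nondecreasing and bounded, and \(\mu(n_0+1)=\mu(n_0)\) for some
\(n_0\).  Each word of length \(n_0\) in \(\cL\) therefore has exactly one such extension.  Let \(\cL'\) consist
of the words all of whose factors of length \(n_0+1\) lie in \(\cL\).  This language is regular, contains
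\(\cL\), and has at most \(|\Sigma|^{n_0}\) words of each length.  If \(\cL\) contains only the empty word, put
\(\cL':=\cL\).

Finally, expand a nonzero product \(X_u\) in blocks.  A nonzero term gives a factorization
\(u=u_1\sigma_1u_2\cdots\sigma_{k-1}u_k\) with \(k\le d\), in which the \(\sigma_i\) are letters and each
\(u_i\) lies in one of the languages \(\cL'\).  The words with such a factorization form the required language.
\end{proof}

\subsection{Normal patterns}

Fix a kink series \(F\) of zero entropy, with base point \(\eta\).  A \emph{pattern} with \(m\ge0\) loops is
an injectively parametrized family of words
\[
u(k)=u_0v_1^{k_1}u_1\cdots v_m^{k_m}u_m\in\cL_0,
\qquad k\in\N^m,
\]
where the \(u_i\) and \(v_i\) are fixed words and the \(v_i\) are nonempty.  We write
\[
|k|:=k_1+\cdots+k_m,
\qquad
P(k):=F(u(k)),
\qquad
\tau(k):=\psi_{u(k)}(\eta).
\]

Suppose that all \(v_i\) have the same length \(q\), and put \(\vartheta:=M^{-q}\le\frac12\).  If \(\xi_i\) is
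the fixed point of \(\psi_{v_i}\), then \(\psi_{v_i}^{k_i}(x)=\xi_i+\vartheta^{k_i}(x-\xi_i)\).  Composing
these formulas gives constants \(c_0,\ldots,c_m\) such that
\begin{equation}\label{eq:position}
\tau(k)=c_0+\sum_{i=1}^mc_i\,\vartheta^{k_1+\cdots+k_i}.
\end{equation}

\begin{definition}[Normal pattern]\label{def:normal}
A pattern is \emph{normal} if its loops have a common length and
\begin{enumerate}
\item \(c_i\ne0\) and \(\sum_{l>i}|c_l|\le|c_i|/10\) for \(1\le i<m\);
\item every box \(k+\{0,\ldots,d-1\}^m\), \(k\in\N^m\), contains a point at which \(P\ne0\).
\end{enumerate}
\end{definition}

\begin{lemma}[Pattern decomposition]\label{lem:patterns}
The support of a kink series of zero entropy is covered by finitely many pairwise disjoint normal patterns.
\end{lemma}

\begin{proof}
Intersect the language of Lemma~\ref{lem:sparse} with \(\cL_0\).  The result is regular of polynomial growth,
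and is therefore a finite disjoint union of patterns \cite{syzs}.  To recall the reason, take a
deterministic automaton for it and delete the states lying on no accepting path.  Two different
first-return paths at one state would give exponential growth.  Hence every strongly connected component is
a single cycle or a state without a loop.  An accepting path is specified uniquely by one of finitely many
routes and the number of complete turns in each cycle on that route.

We refine a pattern by induction on \(m\).  Splitting the \(k_i\) into residue classes, we may assume that
the loops have a common length.  If \(c_i=0\) for some \(1\le i<m\), then the unit vectors \(e_i\) and
\(e_{i+1}\) give distinct words of equal length with the same position \eqref{eq:position}.  This contradicts
Proposition~\ref{prop:series}.

Now restrict to \(k_i\ge G\) for all \(i\), and shift the parameters back to \(\N^m\).  This replaces \(c_i\) by
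\(c_i\vartheta^{iG}\), so (i) holds for large \(G\).  Write the characteristic polynomial of \(X_{v_i}\) as
\(z^{d_i}\phi_i(z)\) with \(\phi_i(0)\ne0\).  If \(G\ge d\), the shifted function \(P\) satisfies, in the
variable \(k_i\), the linear recurrence given by \(\phi_i\).  These recurrences have order at most \(d\) and
can be run in both directions.  Applying them one variable at a time, we see that \(P\) vanishes identically
if it vanishes on one box.  In that case we discard the pattern; otherwise (ii) holds.

The words with some \(k_i<G\) form finitely many disjoint patterns with fewer loops, to which the induction
hypothesis applies.
\end{proof}

\begin{theorem}[Growth of the number of kinks]\label{thm:growth}
If some kink series has positive entropy, then \(N_n=e^{\ent n+o(n)}\), where \(\ent:=\max_F\ent_F\).
Otherwise \(N_n+1\asymp n^\kappa\) for an integer \(\kappa\ge0\).
\end{theorem}

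\begin{proof}
In the first case the upper bound follows from \eqref{eq:count-series} and \(N_F\le Z_F\).  The lower bound
follows from \eqref{eq:entropy-lower}, \eqref{eq:count-series}, and \eqref{eq:backward}.

In the second case apply Lemma~\ref{lem:patterns} to every kink series.  If no pattern has two or more loops,
then \(N_n\) is bounded.  Otherwise let \(m\ge2\) be the largest number of loops.  Each pattern has
\(O(n^{m-1})\) words of length \(n\), so \(N_n=O(n^{m-1})\).

Take a pattern with \(m\) loops of length \(q\), and put \(K:=\lceil n/q\rceil\).  Consider the boxes in
Definition~\ref{def:normal} for which \(|k|=K\) and \(k_1,\ldots,k_{m-1}\) are multiples of \(d\).  They are
disjoint, and there are at least \(cn^{m-1}\) of them.  Each supplies a word in the support of \(F\) of length
between \(n\) and \(n+C\).  Hence \(N_{n'}\ge c'n^{m-1}\) for some \(n'\in[n,n+C]\), and \eqref{eq:backward}
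completes the proof with \(\kappa=m-1\).
\end{proof}

\section{Logarithmic depth for one normal pattern}\label{sec:pattern}

Fix a normal pattern with \(m\ge2\) loops and an integer \(K\ge1\).  By \eqref{eq:hinge}, the words with
\(|k|=K\) contribute a translate of
\[
g_K(t):=\sum_{|k|=K}P(k)\ReLU(t-\tau(k))
\]
to one component of an iterate.  To evaluate this sum we find a position \(\tau(k)\) adjacent to \(t\), and
express the contribution of all other positions through matrix powers with exponents \(k_1,\ldots,k_m\).

\subsection{Local formulas}

For \(k\in\N^m\), define the affine function
\[
\ell_k(t):=\sum_{\substack{|k'|=|k|\\ \tau(k')<\tau(k)}}P(k')\bigl(t-\tau(k')\bigr).
\]
If \(|k|=K\) and no position \(\tau(k')\) with \(|k'|=K\) lies strictly between \(t\) and \(\tau(k)\), then
\begin{equation}\label{eq:local}
g_K(t)=\ell_k(t)+P(k)\ReLU(t-\tau(k)).
\end{equation}

\begin{lemma}[Matrix form of the local data]\label{lem:local}
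There are square matrices \(E_1,\ldots,E_m\), rows \(\mathbf a_0,\mathbf a_1\), and a matrix \(\mathbf B\) with
three columns such that, for all \(k\in\N^m\) and \(t\in\R\),
\[
(\mathbf a_0+t\mathbf a_1)E_1^{k_1}\cdots E_m^{k_m}\mathbf B
=\bigl(\ell_k(t),\ P(k)(t-\tau(k)),\ t-\tau(k)\bigr).
\]
\end{lemma}

\begin{proof}
Encode \(k\) by the word \(\omega(k):=1^{k_1}2^{k_2}\cdots m^{k_m}\) of length \(|k|\).  Call a function of
\(k\) \emph{representable} if it is the value of a rational series at \(\omega(k)\).  Every entry of
\(X_{v_i}^{k_i}\) is representable: let the letter \(i\) act by \(X_{v_i}\) and the other letters by the
identity.  The same applies to \(\vartheta^{k_i}\).  By Remark~\ref{rem:rational}(i), the functions \(1\),
\(P\), \(\tau\), and \(P\tau\) are representable.

Let \(k\ne k'\) with \(|k|=|k'|\), and let \(i\) be the first index at which they differ, say \(k_i<k_i'\).
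Then \(i<m\).  By \eqref{eq:position} and normality,
\[
\frac{\tau(k)-\tau(k')}{c_i}
\ge\vartheta^{k_1+\cdots+k_i}\Bigl(\frac9{10}-\frac{11}{10}\vartheta\Bigr)>0.
\]
At the first place where \(\omega(k)\) and \(\omega(k')\) differ, the second word has the letter \(i\) and the
first has a larger letter.  The order of \(\tau(k)\) and \(\tau(k')\) is thus determined by the first pair of
unequal letters.  Consequently the pairs \((\omega(k),\omega(k'))\) with \(|k|=|k'|\) and
\(\tau(k')<\tau(k)\) form a regular language.

Multiply its indicator by the series for \(P(k')\), or for \(P(k')\tau(k')\), and sum over the second word.  By
Remark~\ref{rem:rational}(ii), both coefficients of \(\ell_k\) are representable.  A direct sum of the
representations of the six coefficients on the right-hand side proves the lemma.
\end{proof}

\subsection{The exponent controller}

The controller takes the input \(t\) and a \emph{probe} \(y\in\R\), which will later be chosen close to \(t\).
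Its state is initialized as
\[
(x,r,U):=(y-c_0,\ K,\ \mathbf a_0+t\mathbf a_1).
\]
It performs rounds \(i=1,\ldots,m\).  Round \(i\) consists of the steps
\(j=\lfloor\log_2K\rfloor,\ldots,1,0\).  Step \((i,j)\) is \emph{accepted} if
\begin{equation}\label{eq:test}
r\ge2^j
\qquad\text{and}\qquad
x/c_i\le\tfrac32\vartheta^{2^j},
\end{equation}
where the second condition is omitted for \(i=m\).  An accepted step applies the affine map
\[
\Phi_{ij}(x,r,U):=\bigl(\vartheta^{-2^j}x,\ r-2^j,\ UE_i^{2^j}\bigr),
\]
and any other step leaves the state unchanged.  At the end of round \(i\), we replace \(x\) by \(x-c_i\).

Let \(\hat k_i(y)\) be the sum of the numbers \(2^j\) accepted in round \(i\).  The counter \(r\) remains an
integer in \([0,K]\), and the last round reduces it to zero.  Hence \(|\hat k(y)|=K\), and the final value of
\(U\) is \((\mathbf a_0+t\mathbf a_1)E_1^{\hat k_1(y)}\cdots E_m^{\hat k_m(y)}\).  Set
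\[
\varepsilon:=\tfrac1{10}\vartheta^K\min\{1,|c_1|,\ldots,|c_{m-1}|\}.
\]

\begin{lemma}[Cells of the controller]\label{lem:cells}
For every \(k\) with \(|k|=K\), the cell \(I_k:=\{y:\hat k(y)=k\}\) is an interval containing
\([\tau(k)-\varepsilon,\tau(k)+\varepsilon]\).
\end{lemma}

\begin{proof}
The binary digits of \(k_1,\ldots,k_m\) prescribe the outcome of every step.  Once the earlier outcomes are
fixed, \(r\) is constant and \(x\) is an affine function of \(y\), with slope at least \(1\).  Each prescribed
outcome therefore confines \(y\) to a half-line, the whole line, or the empty set.  Thus \(I_k\) is an
interval.

Let \(|y-\tau(k)|\le\varepsilon\), let \(i<m\), and suppose that the earlier rounds returned
\(k_1,\ldots,k_{i-1}\).  By \eqref{eq:position}, round \(i\) starts with
\[
x=\vartheta^{k_i}\Bigl(c_i+\sum_{l>i}c_l\vartheta^{k_{i+1}+\cdots+k_l}
+\vartheta^{-(k_1+\cdots+k_i)}(y-\tau(k))\Bigr)
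=c_i\vartheta^{k_i}\theta,
\qquad \tfrac45\le\theta\le\tfrac65.
\]
Suppose that the digits of \(k_i\) above position \(j\) have been read correctly, and put
\(e:=k_i\bmod2^{j+1}\).  Then \(x/c_i=\vartheta^e\theta\) and \(r\ge e\).  If \(e\ge2^j\), both conditions in
\eqref{eq:test} hold.  If \(e<2^j\), then \(x/c_i\ge\frac85\vartheta^{2^j}\), and the second fails.  So round
\(i\) returns \(k_i\).  The last round returns the remaining value of the counter, which is \(k_m\).
\end{proof}

\subsection{The three-probe network}

The tests \eqref{eq:test} are discontinuous, but they switch only at cell endpoints.  We replace them by steep
ramps and run three copies with different probes, of which at most one can be close to an endpoint.  The use
of a median for this purpose follows \cite{lsyz}.  Here only the probe is shifted, while the value is
computed from \(t\) itself, so the result is exact.

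\begin{theorem}[Realization of one pattern]\label{thm:pattern}
On any fixed compact interval \(I\), the function \(g_K\) has an exact realization of width \(O(1)\) and depth
\(O(1+\log K)\), with weights and biases bounded by \(C\Lambda^K\).
\end{theorem}

\begin{proof}
Set \(\delta:=\varepsilon/4\).  In step \((i,j)\), write \(S=(x,r,U)\) and define
\[
z:=|c_i|\bigl(\tfrac32\vartheta^{2^j}-x/c_i\bigr),
\qquad
\chi:=\clip\bigl(\min\{r-2^j+1,\ z/\delta\}\bigr),
\]
omitting \(z\) when \(i=m\).  The network performs the update
\[
S\longmapsto S+\Pi_a\bigl(\chi,\Phi_{ij}(S)-S\bigr).
\]
Choose \(a\) to dominate \(|P(k)|\) for \(|k|=K\), and also \(\|\Phi_{ij}(S)-S\|_\infty\) along all runs of the
controller with \(t\in I\) and \(|y-t|\le1\).  All exponents involved are \(O(K)\), so we may take
\(a\le C\Lambda^K\).  From the final state compute \((o_1,o_2,o_3):=U\mathbf B\) and return
\begin{equation}\label{eq:readout}
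o_1+\ReLU(o_2+ao_3)-\ReLU(ao_3).
\end{equation}
This readout is a one-sided form of the cone switch in \cite{binary}.

Call \(y\) \emph{safe} if its distance from every cell endpoint is at least \(\delta\).  For a safe probe, the
network follows the controller, by induction over the steps.  Indeed, if \(r<2^j\), then \(\chi=0\) because
\(r\) is an integer.  If \(r\ge2^j\) and \(i=m\), then \(\chi=1\).  In the remaining case, the controller's value
of \(z\) is affine on the cell of \(y\), with slope of modulus at least \(1\).  It is nonnegative throughout the
cell if the step is accepted, and negative throughout otherwise.  Since the cell contains
\((y-\delta,y+\delta)\), we get \(z\ge\delta\) or \(z\le-\delta\), respectively.  Thus \(\chi\) is the correct
outcome.

Now let \(y\) be safe with \(|y-t|\le\varepsilon/2\), and put \(k:=\hat k(y)\).  By Lemma~\ref{lem:local},
\(o_2=P(k)o_3\) and \(o_3=t-\tau(k)\).  As \(a\ge|P(k)|\), the value \eqref{eq:readout} is the right-hand side
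of \eqref{eq:local}.  By Lemma~\ref{lem:cells}, no other position \(\tau(k')\) lies between \(y\) and
\(\tau(k)\), or within distance \(\varepsilon\) of \(y\).  None therefore lies between \(t\) and \(\tau(k)\), and
the network returns \(g_K(t)\).

Use the probes \(t-\varepsilon/2\), \(t\), and \(t+\varepsilon/2\).  Distinct cell endpoints are at least
\(2\varepsilon\) apart.  Two unsafe probes would thus be at distance less than \(\delta\) from the same
endpoint, which is impossible since they are at least \(2\delta\) apart.  At least two copies return
\(g_K(t)\), and so does their median.

Each copy has \(m(1+\lfloor\log_2K\rfloor)\) steps of fixed size.  The powers \(E_i^{2^j}\) and
\(\vartheta^{-2^j}\) are stored as weights.  These, as well as \(a\) and \(\delta^{-1}\), are at most
exponential in \(K\).
\end{proof}

\section{The depth trichotomy and scalar masks}\label{sec:main}

We now sum the contributions of the patterns and compare the result with the counting bound.  We then make
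the classification explicit for \(p=1\).

\subsection{The main theorem}

\begin{theorem}[Depth trichotomy]\label{thm:main}
For every recurrent system \eqref{eq:system} there is \(w_0\) such that, for each fixed \(w\ge w_0\), exactly
one of the following holds as \(n\to\infty\).
\begin{enumerate}
\item \(N_n=O(1)\) and \(D_w(\gamma_n)=1\).
\item \(N_n\asymp n^\kappa\) for an integer \(\kappa\ge1\), and \(D_w(\gamma_n)\asymp\log n\).
\item \(N_n=e^{\ent n+o(n)}\) for some \(\ent>0\), and \(D_w(\gamma_n)\asymp n\).
\end{enumerate}
In each case the stated order is attained with weights and biases bounded by \(C\Lambda^n\).
\end{theorem}

\begin{proof}
Theorem~\ref{thm:growth} gives the three alternatives for \(N_n\), and \eqref{eq:counting} gives the lower
bounds on the depth.  By \eqref{eq:kink-cascade}, all jumps \(J\gamma_n(\tau)\) are \(O(\Lambda^n)\).  The upper
bound therefore follows from \eqref{eq:hinge} in case (i), and from Theorem~\ref{thm:imported} in case (iii).

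In case (ii) every kink series has zero entropy.  Split the expansion \eqref{eq:hinge} of each component of
\(\gamma_n\) according to Proposition~\ref{prop:series} and Lemma~\ref{lem:patterns}.  Within a normal
pattern with loops, the length \(n\) determines \(K=|k|\le n\), if that length occurs at all.  The kinks in
\(\Xi+\Z\), the patterns with at most one loop, and the patterns with \(K=0\) give boundedly many terms.  Each
of the other patterns gives a function \(g_K(t-\ell)\), to which Theorem~\ref{thm:pattern} applies with
\(I=[-L,L]\).

The number of patterns does not depend on \(n\).  Adding their networks realizes \(\gamma_n\) on \([0,L]\)
with fixed width and depth \(O(\log n)\).  Since \(\gamma_n\) vanishes outside \((0,L)\), precomposition with
\(t\mapsto L\clip(t/L)\) gives a realization on \(\R\).
\end{proof}

In particular, if some fixed width allows depth \(o(n)\) along a subsequence, then a fixed width allows depth
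\(O(\log n)\) along the whole sequence.

\begin{remark}[Systems of logarithmic depth]
Let \(M=2\), let the mask be \((\frac12,1,\frac12)\), and let \(H(t):=\ReLU(1-|t-1|)\), so that \(VH=H\).  The
forcing \(B=H(\cdot-1)\) gives
\[
(W^n0)(t)=\sum_{k<n}H(t-2^{-k}),
\]
which falls under (ii) with \(\kappa=1\).  Every \(\kappa\) occurs for matrix masks.  Take \(p=\kappa+1\),
\(A_0=I\), a nilpotent Jordan block \(A_1\) with \(A_1^\kappa e_p\ne0\), and \(B=0\).  Start from a hat
supported inside \((0,1)\), multiplied by \(e_p\).  The \(n\)-th iterate has one hat for each binary word of
length \(n\) with at most \(\kappa\) ones.
\end{remark}

\subsection{Classification for scalar masks}

Let \(p=1\) and \(\gamma_n=W^n\gamma\).  Put \(\nu:=W\gamma-\gamma\), so that
\(\gamma_{n+1}-\gamma_n=V^n\nu\).  Define
\[
A(z):=\sum_jA_jz^j,
\qquad
\nu_\xi(z):=\sum_{\ell\in\Z}J\nu(\xi+\ell)z^\ell,
\quad\xi\in[0,1).
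\]
Only finitely many \(\nu_\xi\) are nonzero.  For a Laurent polynomial \(G\), let \(\|G\|_0\) be its number of
nonzero terms, and put \(G^{[n]}(z):=\prod_{k<n}G(z^{M^k})\).  The coefficient of \(\nu(M^nt-j)\) in
\(V^n\nu(t)\) is the coefficient of \(z^j\) in \(A^{[n]}\).  Hence
\begin{equation}\label{eq:scalar-count}
N(V^n\nu)=\sum_\xi\|\nu_\xi A^{[n]}\|_0.
\end{equation}
If \(A=0\) or \(\nu=0\), the iterates are constant for \(n\ge1\).  We exclude these cases.

\begin{lemma}[Sparse products]\label{lem:monomial}
Let \(b\) be a polynomial with \(b(0)\ne0\).  If \(\|b^{[n]}\|_0\) is bounded by a polynomial in \(n\), then
\(b\) is constant.
\end{lemma}

\begin{proof}
Suppose that \(e:=\deg b\ge1\), and choose \(k\ge1\) with \(M^{k-1}>e\|b^{[k]}\|_0\).  Note that
\(M^{k-1}\le\deg b^{[k]}\le e(M^k-1)\).  Divide the terms of a polynomial into \emph{clusters} by cutting
wherever two consecutive exponents differ by more than \(e\).

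We have \(b^{[n+k]}(z)=\sum_GG(z^{M^k})b^{[k]}(z)\), where \(G\) runs over the clusters of \(b^{[n]}\).  The
exponent ranges of different summands are separated by at least \((e+1)M^k-e(M^k-1)>e\).  If the extreme
exponents of \(G\) differ by \(s\), then those of its summand differ by at least \((s+1)M^{k-1}\), while the
summand has at most \((s+1)\|b^{[k]}\|_0\) terms.  By the choice of \(k\), it contains a gap larger than \(e\).
The number of clusters therefore at least doubles from \(n\) to \(n+k\), a contradiction.
\end{proof}

\begin{theorem}[Scalar systems of sublinear depth]\label{thm:scalar}
Let \(p=1\), \(A\ne0\), and \(\nu\ne0\).  The iterates \(W^n\gamma\) fall under case (i) or (ii) of
Theorem~\ref{thm:main} if and only if there are a real polynomial \(g\) with \(g(0)\ne0\), a real \(c\ne0\), and
an integer \(j\) such that
\begin{equation}\label{eq:coboundary}
A(z)g(z)=cz^jg(z^M)
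\qquad\text{and}\qquad
g\mid\nu_\xi\quad\text{for all }\xi.
\end{equation}
When this holds, \(N_n=O(n)\).
\end{theorem}

\begin{proof}
Under \eqref{eq:coboundary}, the product \(gA^{[n]}\) telescopes to a monomial times \(g(z^{M^n})\).  Then
\eqref{eq:scalar-count} is bounded in \(n\), and summing the increments gives \(N_n=O(n)\).

Conversely, suppose that \(N_n\) is polynomially bounded.  The Laurent polynomials \(G\) for which
\(\|GA^{[n]}\|_0\) is polynomially bounded form an ideal of \(\R[z,z^{-1}]\).  By \eqref{eq:scalar-count} it
contains every \(\nu_\xi\), so it is nonzero.  Choose a generator \(g\) that is a polynomial with \(g(0)\ne0\).
Write \(g(z)A(z)=\sum_{q=0}^{M-1}z^qG_q(z^M)\).  Then
\[
g(z)A^{[n+1]}(z)=\sum_{q=0}^{M-1}z^q\,(G_qA^{[n]})(z^M),
\]
and the summands occupy different residue classes of exponents.  Every \(G_q\) thus belongs to the ideal and is
divisible by \(g\).  It follows that \(g(z)A(z)=z^jb(z)g(z^M)\) for a polynomial \(b\) with \(b(0)\ne0\).

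By telescoping, \(gA^{[n]}\) is a monomial times \(b^{[n]}(z)g(z^{M^n})\).  To recover \(b^{[n]}\), multiply by the
power series \(1/g(z^{M^n})\).  Since \(\deg b^{[n]}\le M^n\deg b\), at most \(1+\deg b\) terms of that series
matter.  Hence \(\|b^{[n]}\|_0\le(1+\deg b)\|gA^{[n]}\|_0\), and Lemma~\ref{lem:monomial} shows that \(b\) is
constant.
\end{proof}

\begin{corollary}[Masks that always require linear depth]
Suppose that a nonzero scalar symbol vanishes at some \(\zeta\in\mathbb C\setminus\{0\}\) that is not a root of
unity.  Then case (iii) holds for every seed and forcing term with \(W\gamma\ne\gamma\).
\end{corollary}

\begin{proof}
The identity in \eqref{eq:coboundary} would force \(g\) to vanish at the distinct points
\(\zeta^M,\zeta^{M^2},\ldots\).
\end{proof}

The corollary applies to the four-tap Daubechies mask and to the four-point interpolatory mask.  Their symbols
are multiples of \((1+z)^2(z-2-\sqrt3)\) and \((1+z)^4(z^2-4z+1)\), and both vanish at \(2+\sqrt3\).

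\section{Lower bounds from products of slopes}\label{sec:slopes}

Theorem~\ref{thm:main} says that the counting bound has the right order for each recurrent system.  This section
marks three limits of that statement: the dependence of the constants on the system, the recurrence of the
forcing, and the finite support of the mask.

For a scalar CPwL function \(f\), let \(\size(f)\) be the least number of nonzero weights in a network, of any
width and depth, that equals \(f\) on \([0,1]\).  Biases are not counted.  A realization of width \(w\) and depth
\(D\) gives \(\size(f)\le w^2(D+1)\).  All examples use the hat
\[
h(t):=\ReLU\bigl(\tfrac16-|t-\tfrac12|\bigr),
\]
which is supported in \([\frac13,\frac23]\).  The supports of the functions \(h(2^kt)\) have disjoint interiors.

\subsection{The dimension bound}

For \(\mathcal S\subset\R\), let \(\dim_m\mathcal S\) be the dimension over \(\Q\) of the span of all products of
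\(m\) elements of \(\mathcal S\), repetitions allowed.  It is unchanged when elements are multiplied by nonzero
rationals.  The next two lemmas adapt the argument of \cite{ss}.

\begin{lemma}[Slopes of a network]\label{lem:slopes}
The slopes of \(f\) on \([0,1]\) are integer polynomials in \(\size(f)\) real numbers, of degree at most one in
each.  Consequently the set \(\mathcal S\) of these slopes satisfies
\(\dim_m\mathcal S\le(m+1)^{\size(f)}\).
\end{lemma}

\begin{proof}
Take an optimal network.  Each affine piece of \(f\) contains an open interval on which the set of active
neurons is constant.  There the slope is the sum, over active paths from input to output, of the products of the
weights along the paths.  A path uses each edge at most once.  A product of \(m\) slopes is therefore an integer
combination of monomials of degree at most \(m\) in each nonzero weight.
\end{proof}

\begin{lemma}[Exponential sums]\label{lem:sums}
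Let \(\beta_1,\ldots,\beta_m\in\R\) be algebraically independent over \(\Q\), let \(C_1,\ldots,C_m\) be nonzero
reals, and put \(s_k:=\sum_lC_l\beta_l^k\).  For every integer \(K\ge2m\),
\[
\dim_m\{s_0,\ldots,s_{K-1}\}\ge\Bigl(\frac K{2m}\Bigr)^m.
\]
\end{lemma}

\begin{proof}
Let \(0\le k_1<\cdots<k_m\le K-m\).  With all indices running from \(1\) to \(m\),
\[
\det(s_{k_i+j-1})_{i,j}
=\det(\beta_l^{k_i})_{i,l}\cdot\prod_lC_l\cdot\det(\beta_l^{j-1})_{l,j}.
\]
The left-hand side lies in the span under consideration.  The last two factors are nonzero and do not depend on
the \(k_i\).  For different choices of the \(k_i\), the first factors are nonzero polynomials in \(\beta\) with no
monomial in common, and so are linearly independent over \(\Q\).  There are
\(\binom{K-m+1}m\ge(K/2m)^m\) choices.
\end{proof}

\subsection{Dependence on the system and on the forcing}

The first application shows that a scalar output can cost an arbitrarily large multiple of \(\log N_n\), even
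as \(n\to\infty\) with the system fixed.

\begin{proposition}[No universal constant]\label{prop:nonuniform}
For every \(p\ge1\) there is a binary affine operator on \(\R^p\)-valued functions such that
\(N(W^n0)\le2n+1\), while the first component \(f_n\) of \(W^n0\) satisfies
\[
\size(f_n)\ge\frac{p\log(n/2p)}{\log(p+1)},
\qquad n\ge2p.
\]
\end{proposition}

\begin{proof}
Take algebraically independent \(\beta_1,\ldots,\beta_p\), and put \(s_k:=\sum_l\beta_l^k\).  Let \(A_0\) be the
companion matrix that sends \((s_k,\ldots,s_{k+p-1})^{\mathsf T}\) to \((s_{k+1},\ldots,s_{k+p})^{\mathsf T}\).
Let all other mask entries vanish, and set \(B:=h\cdot(s_0,\ldots,s_{p-1})^{\mathsf T}\).  The kinks of \(W^n0\)
lie among the \(2n+1\) kinks of the hats \(h(2^kt)\), \(k<n\).  Moreover \(f_n(t)=\sum_{k<n}s_kh(2^kt)\) has the
slopes \(2^ks_k\), \(k<n\).  Apply Lemmas~\ref{lem:slopes} and~\ref{lem:sums} with \(m=p\) and \(K=n\).
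\end{proof}

\begin{remark}[Arbitrary fixed-span forcing]
Let \(Vf(t)=f(2t)\), \(\gamma_0=0\), and use the single template \(h\).  Given \(\mathcal I\subset\N\), choose the
coefficients \(\lambda_r\), \(r\in\mathcal I\), algebraically independent, and set the others to zero.  Put
\(\varphi(n):=\operatorname{card}(\mathcal I\cap[0,n))\).  The function
\(\gamma_n(t)=\sum_{k<n}\lambda_{n-1-k}h(2^kt)\) has \(\varphi(n)\) algebraically independent slopes, so
\(\size(\gamma_n)\ge\varphi(n)\) by Lemma~\ref{lem:slopes}.  Conversely, its at most \(3\varphi(n)\) terms in
\eqref{eq:hinge} can be added one per layer.  Hence \(D_w(\gamma_n)\asymp1+\varphi(n)\) for large fixed \(w\).
Thus the trichotomy fails without recurrence.  For \(\mathcal I=\N\), linear depth is necessary although
\(N_n\le2n+1\).
\end{remark}

\subsection{One-pole masks}

For \(\alpha_r\in(0,1)\), consider the refinement operators and the cascade
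\[
(V_rf)(t):=\sum_{j\ge0}\alpha_r^j\,f(2t-j),
\qquad
f_n:=V_{n-1}\cdots V_0h.
\]
The mask of \(V_r\) has symbol \((1-\alpha_rz)^{-1}\) and decays geometrically.  All sums defining \(f_n\) are
locally finite.  On \([0,1]\) one has
\begin{equation}\label{eq:recursive}
f_n(t)=\sum_{j<2^n}\pi_j\,h(2^nt-j),
\qquad
\sum_{j\ge0}\pi_jz^j=\prod_{r<n}\frac1{1-\alpha_rz^{2^r}}.
\end{equation}
So \(f_n\) depends on \(n\) parameters and has \(3\cdot2^n\) kinks in \([0,1]\).

\begin{theorem}[Nearly quadratic size for one-pole masks]\label{thm:recursive}
If \(\alpha_0,\alpha_1,\ldots\in(0,1)\) are algebraically independent over \(\Q\), then
\[
\Bigl(\frac14-o(1)\Bigr)\frac{n^2}{\log_2n}\le\size(f_n)\le Cn^2.
\]
In particular, exact realizations of \(f_n\) on \([0,1]\) with fixed width have depth \(\Omega(n^2/\log n)\).
\end{theorem}

\begin{proof}
Let \(n\ge2\), and put \(m:=\lfloor n/2\rfloor\) and \(K:=2^{n-m}\ge2m\).  The numbers \(2^n\pi_j\), \(j<2^n\), are
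slopes of \(f_n\).  By algebraic independence we may regard the \(\pi_j\) as polynomials over \(\Q\) in
indeterminates \(\alpha_r\).  Substituting \(\alpha_r=0\) for \(r\ge m\) is a ring homomorphism, so it cannot
increase \(\dim_m\).  Denote the resulting coefficients by \(\tilde\pi_j\).

Their generating function is a proper rational function with simple poles.  Partial fractions give
\[
\tilde\pi_j=\sum_{r<m}\ \sum_{\zeta^{2^r}=\alpha_r}C_\zeta\,\zeta^j,
\qquad
C_\zeta=2^{-r}\prod_{\substack{l<m\\ l\ne r}}\bigl(1-\alpha_l\zeta^{-2^l}\bigr)^{-1}.
\]
Restricting to multiples of \(2^m\), we obtain
\[
\tilde\pi_{2^mk}=\sum_{r<m}C_r\beta_r^k,
\qquad
\beta_r:=\alpha_r^{2^{m-r}},
\qquad
C_r:=\sum_{\zeta^{2^r}=\alpha_r}C_\zeta\in\R.
\]
The \(\beta_r\) are algebraically independent.  The number \(C_r\) is the value of a rational function of
\((\alpha_l)_{l\ne r}\) whose coefficients are algebraic over \(\Q(\alpha_r)\).  This function equals \(1\) at the
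origin, so algebraic independence gives \(C_r\ne0\).  Lemmas~\ref{lem:slopes} and~\ref{lem:sums} now yield
\[
(m+1)^{\size(f_n)}\ge\dim_m\{\tilde\pi_{2^mk}:k<K\}\ge\Bigl(\frac{2^{n-m}}{2m}\Bigr)^m,
\]
which is the lower bound.

For the upper bound we extract a coefficient digit by digit, as in \cite{bm}.  Let \(t\in[0,1)\), and write
\(j=\lfloor2^nt\rfloor=\sum_{r<n}d_r2^r\).  Let \(\mathcal C_d\) map \(\sum_iy_iz^i\) to \(\sum_iy_{2i+d}z^i\), and
define
\[
Y_0:=\frac{h(2^nt-j)}{1-\alpha_0z},
\qquad
Y_{r+1}:=\frac{\mathcal C_{d_r}Y_r}{1-\alpha_{r+1}z}.
\]
Since \(\mathcal C_d(Y(z)G(z^2))=G\,\mathcal C_dY\), formula \eqref{eq:recursive} gives \(f_n(t)=Y_n(0)\).  The
identities
\[
\mathcal C_d\frac1{1-\beta z}=\frac{\beta^d}{1-\beta^2z},
\qquad
\frac1{(1-\beta z)(1-\alpha z)}
=\frac1{\beta-\alpha}\Bigl(\frac\beta{1-\beta z}-\frac\alpha{1-\alpha z}\Bigr)
\]
show that \(Y_r\) is a combination of the fractions \((1-\alpha_l^{2^{r-l}}z)^{-1}\), \(l\le r\).  In these
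coordinates, step \(r\) applies one of two matrices with \(O(n)\) nonzero entries.

Because \(h\) is symmetric, \(h(2^nt-j)\) is \(h\) composed with the \(n\)-th iterate of the tent map, which costs
\(O(n)\) weights.  To find the digits, iterate \(x\mapsto2x-\chi(x)\) from \(x=t\), where
\(\chi(x):=\clip(\frac12+2^{n+1}(x-\frac12))\), and store the \(n\) values of \(\chi\).  Use them to select the
matrices through the gate \(\Pi_a\), with \(a\) sufficiently large.  If \(h(2^nt-j)\ne0\), then \(t\) is at distance
more than \(2^{-n-2}\) from \(2^{-n}\Z\), and the stored values are the exact digits.  Otherwise, and also at
\(t=1\), the initial state is zero and remains zero under every gate.  This is the vanishing-state device of
\cite{source,affine}.  The network has \(O(n)\) layers with \(O(n)\) nonzero weights each.
\end{proof}

The hypothesis holds for almost every sequence \((\alpha_r)\).  By the Lindemann--Weierstrass theorem, it also
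holds for \(\alpha_r=e^{-\sqrt{p_r}}\), where \(p_0<p_1<\cdots\) are the primes.  Hence the common finite support
in \cite{liwang,lattice} cannot be weakened to uniform geometric decay, even with one parameter per stage.

\section{Conclusions}\label{sec:conclusions}

For every affine refinement system with a finite mask and stationary or recurrent forcing, the optimal depth at
large fixed width has the order of \(\log(2+N_n)\).  This order is \(1\), \(\log n\), or \(n\).  The linear bound of
\cite{affine,binary} is optimal exactly when a kink series has positive entropy, and for stationary scalar
systems the exceptions are described by \eqref{eq:coboundary}.  Products of slopes detect costs that kink counting
misses, and give a superlinear lower bound for one-pole masks.

The logarithmic-depth networks use exponentially large weights, as do the networks of \cite{affine}.  This cannot
be avoided in general: \(\sum_{k<n}h(2^kt)\) falls under case (ii) but has a slope \(2^{n-1}\), so bounded width and
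bounded weights force linear depth.  The lower bounds of Section~\ref{sec:slopes} rely on exactness and do not
address approximation.  We have not removed the logarithmic gap in Theorem~\ref{thm:recursive}, and we do not know
whether a single one-pole mask, repeated at every stage, already forces superlinear depth.

\begin{thebibliography}{99}

\bibitem{br}
J.~Berstel and C.~Reutenauer,
\emph{Noncommutative Rational Series with Applications},
Cambridge University Press, 2011.

\bibitem{loop}
B.~Bolorkhuu and T.~Gantumur,
Exact loop controllers for ReLU realization of homogeneous curve refinements,
arXiv:2605.01655, 2026.

\bibitem{affine}
B.~Bolorkhuu and T.~Gantumur,
Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames,
arXiv:2607.20586, 2026.

\bibitem{bm}
A.~Bostan and R.~Mori,
A simple and fast algorithm for computing the \(N\)-th term of a linearly recurrent sequence,
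in \emph{Symposium on Simplicity in Algorithms}, SIAM, 2021.

\bibitem{source}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z.~Kovalsky, K.-C.~Lin, J.~Park, G.~Petrova, and
B.~Sober,
Neural network approximation of refinable functions,
\emph{IEEE Trans. Inform. Theory} 69 (2023); arXiv:2107.13191.

\bibitem{feng}
D.-J.~Feng,
Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices,
\emph{Israel J. Math.} 170 (2009).

\bibitem{binary}
T.~Gantumur and B.~Bolorkhuu,
Exact ReLU realization of binary affine refinement iterates via reflection folding and cone switching,
arXiv:2609.11962, 2026.

\bibitem{lattice}
T.~Gantumur and B.~Bolorkhuu,
Atlas selectors and residual memory for exact ReLU realization of lattice refinement iterates,
arXiv:2612.33135, 2026.

\bibitem{km}
N.~Krishnan and E.~Mossel,
Depth lower bounds for ReLU networks with binary inputs,
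arXiv:2606.18540, 2026.

\bibitem{lls}
W.~Lawton, S.~L.~Lee, and Z.~Shen,
Characterization of compactly supported refinable splines,
\emph{Adv. Comput. Math.} 3 (1995).

\bibitem{liwang}
Y.~Li and Y.~Wang,
Chronological stability for nonstationary matrix refinement,
arXiv:2609.13981, 2026.

\bibitem{lsyz}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang,
Deep network approximation for smooth functions,
\emph{SIAM J. Math. Anal.} 53 (2021).

\bibitem{mh}
M.~Morse and G.~A.~Hedlund,
Symbolic dynamics,
\emph{Amer. J. Math.} 60 (1938).

\bibitem{ss}
V.~Shoup and R.~Smolensky,
Lower bounds for polynomial evaluation and interpolation problems,
\emph{Comput. Complexity} 6 (1996/97).

\bibitem{syzs}
A.~Szilard, S.~Yu, K.~Zhang, and J.~Shallit,
Characterizing regular languages with polynomial densities,
in \emph{Mathematical Foundations of Computer Science}, Lecture Notes in Comput. Sci. 629, Springer, 1992.

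\bibitem{telgarsky}
M.~Telgarsky,
Benefits of depth in neural networks,
in \emph{Conference on Learning Theory}, 2016.

\end{thebibliography}

\end{document}
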